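# ON A SHARP CONVEXITY THRESHOLD AND LIPSCHITZ STABILITY IN RISK AVERSE BILEVEL PROGRAMS WITH NOISY LOWER LEVEL COSTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work considers stochastic bilevel programs in which the follower's cost contains an independent, absolutely continuous random linear term. The leader minimizes a law-invariant convex risk measure of a cost \(c(x,z)+q(y)\), with \(q\) Lipschitz, plus \(\lambda\ge0\) times the follower's expected cost. Under moment and growth conditions, a dichotomy is proved for coherent risk measures and nonconstant \(q\). If \(q\) is convex and \(\lambda\) reaches an explicit, possibly infinite threshold, the problem is convex whenever \(c\) and the follower's optimal value are convex in \(x\). In every other case it is NP-hard to approximate, already for linear followers. Moreover, for convex \(q\), a Lipschitz risk measure and regular noise (e.g. Gaussian), Lipschitz continuity of \(c\) and of the follower's optimal value implies Lipschitz stability with respect to \(x\) and the law of \(z\). The latter result allows nonconvex and integer lower levels.

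**Key words.** Stochastic bilevel programming, mean risk models, hidden convexity, stability, computational complexity

**AMS subject classifications.** 90C15, 90C26, 90C31, 90C60

## 1. Introduction

In a two-stage stochastic program, the first stage decision is judged by the optimal value of the second stage. Convexity and Lipschitz continuity of that value carry over to the objective, and much of the theory of these programs rests on this fact ([17]). A leader in a bilevel program is affected by the follower's optimal solution instead. Solutions can jump while the optimal value remains convex and Lipschitz, and even linear bilevel programs are strongly NP-hard ([12]).

Claus [7] identifies this passage from values to solutions as the source of the weaker properties of stochastic bilevel programs. He proves weak continuity of mean risk objectives for quadratic followers that are uniquely solvable, or convex with a fixed objective. For linear followers with random right-hand side, Lipschitz continuity in the leader's decision and qualitative stability in the measure are shown in [5]. For linear followers with random costs, the known results include continuity ([8]), piecewise linearity over a chamber complex of possibly exponential size ([14]), and #P-hardness and pseudo-polynomial algorithms for a knapsack model ([4]). In these works, the general class known to be convex is the two-stage case, where both objectives coincide.

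The present work determines how far the objectives may differ before convexity is lost. Suppose that the follower's cost contains a random term \(\xi^\top y\), and that the leader minimizes
\[
\rho[c(x,z)+q(y)]+\lambda\,\mathbb E[\text{follower's cost}].
\]
The model of [7] has \(\lambda=0\). A planner who counts the follower's private cost together with an externality \(q\) has \(\lambda=1\). Under the standing assumptions of Section 2, the main results are as follows.

*Convexity.* For coherent \(\rho\) and nonconstant \(q\), the problem is convex for all convex data if and only if \(q\) is convex and \(\lambda\ge\ell\beta\). Here \(\ell\) is the \(L^1\)-Lipschitz constant of \(\rho\), and \(\beta\) compares the slope of \(q\) with the scale of the noise. If the condition holds, instances with bounded costs on a well-rounded feasible set can be solved approximately with polynomially many lower level solves. If it fails, approximation within some additive constant is NP-hard. For example, take \(\lambda=1\), the Conditional Value-at-Risk at level \(\alpha\), and independent Laplace noise of scale \(\sigma\). For convex \(q\), the exact condition is then
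\[
\|\nabla q\|_1\le(1-\alpha)\sigma\quad\text{almost everywhere}.
\]
It involves neither the follower's constraints nor any condition number.

*Stability.* For convex \(q\), Lipschitz \(\rho\), regular noise and every \(\lambda\ge0\), a Lipschitz estimate for \(c\) and the follower's optimal value yields an explicit one for the bilevel objective. No regularity of the lower level solution mapping is needed. The law of \(z\) is perturbed while that of \(\xi\) is kept fixed. Under general Wasserstein perturbations of the law of \(\xi\), only Hölder estimates are possible ([6]).

The positive results follow from a comparison principle in the increasing convex order. For the expectation and linear \(q\), it reduces to an integration by parts that is familiar from perturbed optimizers ([1], [3]). Using the follower's value function as a variable is standard in screening ([15]). The step to nonlinear \(q\) and \(\rho\) rests on the fact that all second order terms have the same sign. A geometric relative is the monotonicity of mixed volumes; see [9] for this property and converses to it.

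Sections 2 and 3 introduce the model and the risk functionals. Section 4 contains the comparison principle and the stability estimate. Convexity is proved in Section 5 and hardness in Section 6. Section 7 collects the implications.

## 2. Setting

The leader chooses \(x\) from a nonempty set \(X\subseteq\mathbb R^n\). Then two independent random vectors are observed: \(z\), with law \(\nu\) on a closed set \(Z\subseteq\mathbb R^s\), and \(\xi\), with law \(\mu\) on \(\mathbb R^m\). The follower solves
\[
v(x,z,\xi):=\min_y\{g(x,z,y)+\xi^\top y\mid y\in\mathbb R^m\}.\tag{1}
\]
The function \(g\) may take the value \(+\infty\), which encodes constraints, including integrality. The follower may have further variables that do not enter \(q\). These are minimized out in \(g\) and need not carry noise. Assume throughout that

- **(B1)** \(\mu\) is absolutely continuous, and \(\mu\) and all laws \(\nu\) considered have finite moments of all orders,
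- **(B2)** the minimum in (1) is always finite and attained, and for each \(x\in X\) the functions \(c(x,\cdot)\) and \(v(x,\cdot,\cdot)\) are Borel measurable and of at most polynomial growth, and
- **(B3)** \(q:\mathbb R^m\to\mathbb R\) is Lipschitz continuous with constant \(L\).

The function \(v(x,z,\cdot)\) is concave, and every solution \(y\) of (1) is a supergradient of it at \(\xi\). Hence the solution is almost surely unique and equals \(\nabla v(x,z,\xi)\). Gradients of \(v\), and of the functions \(u\) below, are always taken with respect to \(\xi\). The optimistic and pessimistic approaches thus lead to the same random cost
\[
f(x,z,\xi):=c(x,z)+q(\nabla v(x,z,\xi)).
\]
A nonzero supergradient satisfies \(\|y\|\le v(x,z,\xi)-v(x,z,\xi-y/\|y\|)\). So \(\nabla v\) and \(f\) grow at most polynomially as well.

Let \(K\) be the closed convex hull of the gradients of \(q\) at its points of differentiability. Call a Borel function \(S:\mathbb R^m\to[0,\infty)\) a *weight* if \(S(\xi)\) has finite moments of all orders and
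\[
\int(a^\top\nabla\varphi+S\varphi)\,d\mu\ge0\quad\text{for all }a\in K\text{ and }0\le\varphi\in C_c^\infty(\mathbb R^m).\tag{2}
\]
Let \(\beta\) be the smallest constant weight, with \(\beta=\infty\) if there is none.

**Remark 1.** If \(\mu\) has a positive, locally Lipschitz density \(\pi\), then (2) means \(S\ge\max_{a\in K}a^\top\nabla\log\pi\) almost everywhere. For \(\mu=N(0,\sigma^2I)\), the function \(S(\xi)=L\|\xi\|/\sigma^2\) is a weight. For independent Laplace or logistic components of scale \(\sigma\), one has \(\beta=\max_{a\in K}\|a\|_1/\sigma\).

## 3. Mean risk objective functions

As in [7], fix \(p\in[1,\infty)\) and a convex, nondecreasing, law-invariant mapping \(\rho:L^p\to\mathbb R\) on an atomless probability space. By law-invariance, \(\rho\) applies to random variables on any probability space. It is *coherent* if it is also positively homogeneous and satisfies \(\rho[Y+t]=\rho[Y]+t\) for \(t\in\mathbb R\). For \(\lambda\in[0,\infty)\), the leader minimizes
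\[
Q_\lambda(x,\nu):=\rho[f(x,z,\xi)]+\lambda\,\mathbb E[v(x,z,\xi)]\tag{3}
\]
over \(X\). The argument \(\nu\) is omitted when it is fixed.

Let \(\ell\) be the smallest nonnegative constant such that
\[
\rho[Y']-\rho[Y]\le\ell\,\mathbb E[Y'-Y]\quad\text{whenever }Y\le Y',\tag{4}
\]
with \(\ell=\infty\) if there is none. By monotonicity, \(\ell\) is the Lipschitz constant of \(\rho\) for the \(L^1\)-norm.

**Remark 2.** One has \(\ell=1\) for the expectation and the expected excess, and \(\ell=1/(1-\alpha)\) for \(\mathrm{CVaR}_\alpha\). For the mean upper semideviation \(\mathbb EY+\kappa\mathbb E(Y-\mathbb EY)_+\) with \(\kappa\in[0,1]\), one has \(\ell=1+\kappa\).

Let \(\mathcal W\) be the set of smooth, convex, nondecreasing functions \(W:\mathbb R\to\mathbb R\) with bounded derivative. Part (a) of the next lemma is the known consistency of \(\rho\) with the increasing convex order (cf. [2]).

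**Lemma 1.**

*(a) If \(Y,Y'\in L^p\) and \(\mathbb EW(Y)\le\mathbb EW(Y')\) for all \(W\in\mathcal W\), then \(\rho[Y]\le\rho[Y']\).*

*(b) Let \(\rho\) be coherent and let \(z_\theta\) be a Bernoulli variable with mean \(\theta\). Then \(\rho[z_\theta]\,\mathbb EY\le\rho[z_\theta Y]\) for every bounded \(Y\ge0\) independent of \(z_\theta\). Furthermore, \(\lim_{\theta\downarrow0}\rho[z_\theta]/\theta=\ell\ge1\).*

*Proof.* (a) Uniform approximation gives \(\mathbb E(Y-t)_+\le\mathbb E(Y'-t)_+\) for all \(t\). Write \(F_Y^{-1}\) for the quantile function. The identity \(\int_\alpha^1F_Y^{-1}=\inf_t\{(1-\alpha)t+\mathbb E(Y-t)_+\}\) yields
\[
\int_\alpha^1(F_Y^{-1}-F_{Y'}^{-1})\le0\quad\text{for all }\alpha\in[0,1).\tag{5}
\]
A finite, convex, nondecreasing function on \(L^p\) is continuous and subdifferentiable ([18, Proposition 3.1]). Let \(\zeta\) be a subgradient of \(\rho\) at \(Y\). It is nonnegative by monotonicity.

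On an atomless space, \(\zeta=F_\zeta^{-1}(U)\) for some uniform variable \(U\). By law-invariance, one may assume \(Y'=F_{Y'}^{-1}(U)\). The Hardy–Littlewood inequality ([11, Appendix A.3]) gives
\[
\rho[Y]-\rho[Y']\le\mathbb E[\zeta(Y-Y')]\le\int_0^1F_\zeta^{-1}\,(F_Y^{-1}-F_{Y'}^{-1}).
\]
The last integral is nonpositive by (5), since \(F_\zeta^{-1}=\int_0^\infty1_{\{F_\zeta^{-1}>r\}}\,dr\) and these level sets are intervals ending at \(1\).

(b) Jensen's inequality gives \(\mathbb EW(z_\theta\mathbb EY)\le\mathbb EW(z_\theta Y)\), so (a) yields the first claim. Taking \(Y\) Bernoulli shows that \(\rho[z_\theta]/\theta\) is nonincreasing in \(\theta\). Its limit \(\ell'\) at \(0\) therefore exists, and \(1=\rho[1]\le\ell'\le\ell\).

If \(\ell'<\infty\), sublinearity gives \(\rho[Y]\le\ell'\,\mathbb EY\) for simple \(Y\ge0\), and continuity extends this to all \(Y\ge0\). Since \(\rho[Y']-\rho[Y]\le\rho[Y'-Y]\), it follows that \(\ell\le\ell'\). ∎

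## 4. Arbitrary lower level problems

In this section, nothing beyond (B2) is required of the structure of the lower level. Call a function on \(\mathbb R^m\) *moderate* if it is locally Lipschitz and both it and its gradient grow at most polynomially.

**Lemma 2.** *Let \(q\) be convex and let \(S\) be a weight. Let \(w,u,k\) be moderate functions such that \(w\) is concave, \(u\ge w\), and \(a^\top\nabla k\le0\) almost everywhere for all \(a\in K\). Then, for all \(W\in\mathcal W\),*
\[
\int W\big(k+q(\nabla w)\big)\,d\mu\le\int W\big(k+q(\nabla u)+S\,(u-w)\big)\,d\mu.\tag{6}
\]

*Proof.* Let \(\chi_\varepsilon\ge0\) be a standard compactly supported mollifier.

*Step 1.* Condition (2) extends to variable directions: for smooth \(b:\mathbb R^m\to K\) and \(0\le\varphi\in C_c^\infty\),
\[
\int\big(\operatorname{div}(\varphi b)+S\varphi\big)\,d\mu\ge0.\tag{7}
\]
To see this, set \(\pi_\varepsilon=\chi_\varepsilon*\mu\) and \(s_\varepsilon=\chi_\varepsilon*(S\mu)\). Testing (2) with \(\chi_\varepsilon(t-\cdot)\) gives \(a^\top\nabla\pi_\varepsilon(t)\le s_\varepsilon(t)\) for all \(t\in\mathbb R^m\) and \(a\in K\). Choose \(a=b(t)\), multiply by \(\varphi(t)\) and integrate by parts to obtain
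\[
\int\big(\operatorname{div}(\varphi b)\,\pi_\varepsilon+\varphi s_\varepsilon\big)\,dt\ge0.
\]
Letting \(\varepsilon\downarrow0\) proves (7).

*Step 2.* Suppose that \(q,w,u,k\) are smooth. The only properties of \(q\) used in this step are convexity and \(\nabla q\in K\). Set
\[
Y=k+q(\nabla w),\qquad\zeta=W'(Y),\qquad b=\nabla q(\nabla w),\qquad\Delta=u-w.
\]
Then \(\zeta\) is bounded and nonnegative, \(\Delta\ge0\), and
\[
\operatorname{div}(\zeta b)=\zeta\,\operatorname{tr}\big(\nabla^2q(\nabla w)\,\nabla^2w\big)+W''(Y)\big(b^\top\nabla k+b^\top\nabla^2w\,b\big)\le0.\tag{8}
\]
The inequality holds because \(\nabla^2q\succeq0\), \(\nabla^2w\preceq0\), \(W''\ge0\) and \(b^\top\nabla k\le0\).

Take \(\psi\in C_c^\infty\) with \(0\le\psi\le1\) and \(\psi=1\) near \(0\), and put \(\psi_R=\psi(\cdot/R)\). Applying (7) to \(\varphi=\psi_R\Delta\zeta\) and using (8) gives
\[
0\le\int\psi_R\,\zeta\,(b^\top\nabla\Delta+S\Delta)\,d\mu+\int\zeta\Delta\,b^\top\nabla\psi_R\,d\mu.
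\]
The last integral is \(O(1/R)\). Convexity of \(q\) gives \(b^\top\nabla\Delta\le q(\nabla u)-q(\nabla w)\). With \(Y'=k+q(\nabla u)+S\Delta\), the limit \(R\to\infty\) and convexity of \(W\) therefore yield
\[
0\le\int W'(Y)(Y'-Y)\,d\mu\le\int\big(W(Y')-W(Y)\big)\,d\mu.
\]

*Step 3.* In general, convolve \(q,w,u,k\) with \(\chi_\varepsilon\). This preserves all properties used in Step 2, with polynomial bounds that are uniform for \(\varepsilon\le1\). The mollifications of \(q\) converge uniformly and those of \(w,u,k\) pointwise. The mollified gradients of \(w\) and \(u\) converge at Lebesgue points, hence \(\mu\)-almost everywhere. Dominated convergence gives (6). ∎

Let \(\mathcal U\) be the space of Borel functions \(u:Z\times\mathbb R^m\to\mathbb R\) that are locally Lipschitz in \(\xi\) and for which \(u\) and \(\nabla u\) grow at most polynomially in \((z,\xi)\). Write \(v_x=v(x,\cdot,\cdot)\in\mathcal U\).

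**Theorem 1 (comparison principle).** *Assume (B1)–(B3), let \(q\) be convex and let \(S\) be a weight. If \(x\in X\), \(u\in\mathcal U\) and \(u\ge v_x\), then*
\[
Q_0(x)\le\rho\big[c(x,z)+q(\nabla u)+S(\xi)\,(u-v_x)\big].
\]

*Proof.* For fixed \(z\), apply Lemma 2 to \(w=v_x(z,\cdot)\), \(u(z,\cdot)\) and the constant \(k=c(x,z)\). Integrate over \(z\), using independence, and apply Lemma 1(a). ∎

An inequality between optimal values thus controls the risk of optimal solutions. To obtain stability, assume that

- **(L1)** \(\rho\) is Lipschitz on \(L^p\) with constant \(\Lambda\), and
- **(L2)** there are \(L_c,L_0,L_1\ge0\) such that for all arguments, with \(\delta=\|x-x'\|+\|z-z'\|\) and \(B(\xi)=L_0+L_1\|\xi\|\),
\[
|c(x,z)-c(x',z')|\le L_c\delta,\qquad|v(x,z,\xi)-v(x',z',\xi)|\le B(\xi)\,\delta.
\]

Every coherent \(\rho\) is continuous and sublinear, and hence satisfies (L1). Let \(d_p\) denote the Wasserstein distance of order \(p\).

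**Theorem 2.** *Assume (B1)–(B3), (L1) and (L2), let \(q\) be convex and let \(S\) be a weight. Then*
\[
|Q_\lambda(x,\nu)-Q_\lambda(x',\nu')|\le L_Q\big(\|x-x'\|+d_p(\nu,\nu')\big),
\]
*where \(L_Q=\Lambda\big(L_c+LL_1+2\|BS\|_{L^p(\mu)}\big)+\lambda\,\mathbb EB(\xi)\).*

*Proof.* Let \((z,z')\) be a coupling of \(\nu\) and \(\nu'\) that is independent of \(\xi\). Apply Theorem 1 with the pair \((z,z')\) as parameter and
\[
u=v(x',z',\xi)+B(\xi)\,\delta.
\]
By (L2), \(0\le u-v(x,z,\xi)\le2B\delta\). Also, \(q(\nabla u)\le q(\nabla v(x',z',\xi))+LL_1\delta\). Monotonicity of \(\rho\), (L1) and independence give
\[
\begin{aligned}
Q_0(x,\nu)&\le\rho\big[f(x',z',\xi)+(L_c+LL_1+2BS)\,\delta\big]\\
&\le Q_0(x',\nu')+\Lambda\big(L_c+LL_1+2\|BS\|_{L^p(\mu)}\big)\|\delta\|_{L^p}.
\end{aligned}
\]
The expected optimal values differ by at most \(\mathbb EB(\xi)\,\|\delta\|_{L^p}\). Take the infimum over all couplings and exchange the roles of \((x,\nu)\) and \((x',\nu')\). ∎

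**Remark 3.** Convexity of \(q\) cannot be dropped. Let \(m=1\), \(\mu=N(0,1)\), \(\rho=\mathbb E\), \(c=0\) and \(X=\{0,\varepsilon^2\}\). Let the follower minimize \(y^2/2+\xi y\) over \(\mathbb R\) if \(x=0\), and over \(\varepsilon\mathbb Z\) if \(x=\varepsilon^2\). Then (L2) holds with \(B\equiv1/8\). For the \(1\)-Lipschitz function \(q=\operatorname{dist}(\cdot,\varepsilon\mathbb Z)\), however, \(Q_0(0)-Q_0(\varepsilon^2)\sim\varepsilon/4\), which is not \(O(\varepsilon^2)\).

## 5. Convex lower level problems

Fix \(\nu\) and assume that

- **(C)** \(X\) is convex, and \(c(\cdot,z)\) and \(v(\cdot,z,\xi)\) are convex for all \(z\) and \(\xi\).

**Remark 4.** The condition on \(v\) holds if \(g(\cdot,z,\cdot)\) is jointly convex. This covers linear and convex quadratic followers when \(x\) enters only the right-hand side, and does so affinely. All other data may depend on \(z\). Bilinear price terms \(x^\top y\) are in general not covered.

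**Theorem 3.** *Assume (B1)–(B3) and (C). Let \(q\) be convex, \(\ell<\infty\) and \(S\) a weight. Let \(T\ge\ell S\) be a Borel function such that \(T(\xi)\) has finite moments of all orders. Then*
\[
Q_0(x)+\mathbb E[Tv_x]=\min_{u\in\mathcal U}\big\{\rho[c(x,z)+q(\nabla u)]+\mathbb E[Tu]\ \big|\ u\ge v_x\big\},\tag{9}
\]
*and this function is convex in \(x\). In particular:*

*(a) \(Q_\lambda\) is a difference of two convex functions for every \(\lambda\ge0\).*

*(b) If \(\beta<\infty\) and \(\lambda\ge\ell\beta\), then \(Q_\lambda\) is convex.*

*Proof.* For every feasible \(u\), Theorem 1 and (4) give
\[
Q_0(x)\le\rho[c(x,z)+q(\nabla u)]+\ell\,\mathbb E[S(u-v_x)]\le\rho[c(x,z)+q(\nabla u)]+\mathbb E[T(u-v_x)].
\]
Equality holds for \(u=v_x\), which proves (9).

The objective on the right of (9) is jointly convex in \((x,u)\), as \(c(\cdot,z)\) and \(q\) are convex and \(\rho\) is convex and nondecreasing. The set of pairs \((x,u)\) with \(u\ge v_x\) is convex by (C). Partial minimization preserves convexity.

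For (a), take \(T=\ell S\) and note that \(x\mapsto\mathbb E[Tv_x]\) and \(x\mapsto\mathbb E[v_x]\) are convex. For (b), take \(S\equiv\beta\) and \(T\equiv\lambda\). ∎

In case (b), formula (9) is an exact convex single-level reformulation of the bilevel problem in the variables \((x,u)\).

**Remark 5.** Consider the feasible set \(|x_1|\le y\le1-|x_2|\) of [14, Example 1.2], with follower's cost \(\xi y\). For Laplace noise of scale \(\sigma\), \(c=0\), \(q(y)=ay\) and \(\rho=\mathbb E\),
\[
2Q_\lambda(x)=(\lambda\sigma+a)|x_1|+(\lambda\sigma-a)(|x_2|-1).
\]
This is convex exactly when \(\lambda\ge|a|/\sigma=\ell\beta\).

In (3), the follower's cost enters through its mean. Under a sign condition it may be placed inside the risk measure, and the threshold then no longer depends on \(\rho\).

**Theorem 4.** *Assume (B1)–(B3) and (C), let \(q\) be convex and \(\lambda\ge\beta\). Suppose that \(a^\top y\le0\) for all \(a\in K\) and all \(y\) that are feasible for some \((x,z)\), as is the case if \(y\ge0\) and \(q\) is nonincreasing. Then \(x\mapsto\rho[f(x,z,\xi)+\lambda v(x,z,\xi)]\) is convex, even if \(\ell=\infty\).*

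*Proof.* Since \(\nabla v\) is a feasible point, Lemma 2 applies with \(w=v_x(z,\cdot)\), \(k=c(x,z)+\lambda w\) and \(S\equiv\lambda\). Integration over \(z\) and Lemma 1(a) give
\[
\rho[f+\lambda v_x]=\min_{u\in\mathcal U}\big\{\rho[c(x,z)+q(\nabla u)+\lambda u]\ \big|\ u\ge v_x\big\}.
\]
Convexity follows as in Theorem 3. ∎

## 6. Linear lower level problems below the threshold

In this section, \(m,\mu,q,\rho\) and \(\lambda\) are fixed and not part of the input. Set \(\lambda^*:=\ell\beta\), with \(\lambda^*=\infty\) if either factor is infinite.

A *linear instance* consists of a polytope \(X\), a finitely supported \(\nu\), a linear function \(c\) and a lower level linear program, all with rational data. The linear program has variables \((y,y')\) and objective \(\xi^\top y+d^\top y'\). Its right-hand side is affine in \((x,z)\), and its feasible sets are nonempty and bounded. Linear instances satisfy (B2) and (C).

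**Theorem 5.** *Assume (B1) and (B3), let \(\rho\) be coherent and \(q\) nonconstant. Suppose that \(q\) is not convex or \(\lambda<\lambda^*\). Then \(Q_\lambda\) is nonconvex for some linear instance. Moreover, there is an \(\varepsilon>0\) such that computing \(\inf_XQ_\lambda\) within an additive error \(\varepsilon\) is NP-hard for linear instances with \(Z=\{0,1\}\).*

The proof starts from a converse to the comparison principle. Let \(\mathcal V\) be the set of concave Lipschitz functions on \(\mathbb R^m\). Let \(\mathcal V_{\mathbb Q}\subseteq\mathcal V\) consist of the minima of finitely many affine functions with rational coefficients. Put
\[
I(w)=\int q(\nabla w)\,d\mu,\qquad J(w)=\int w\,d\mu.
\]

**Lemma 3.** *Let \(t\ge0\). If \(G=I+tJ\) is nondecreasing on \(\mathcal V_{\mathbb Q}\) for the pointwise order, then \(q\) is convex and \(t\ge\beta\).*

*Proof.* First, monotonicity extends to \(\mathcal V\). Given \(w\in\mathcal V\), take supporting affine functions at the first \(j\) points of a dense sequence. Round their coefficients to rationals with error at most \(1/j\), and let \(w^j\) be their minimum. These functions are uniformly Lipschitz and converge pointwise to \(w\).

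If \(w_0\le w_1\) in \(\mathcal V\), then \(\min\{w_0^j,w_1^j\}\le w_1^j\) are ordered approximations of \(w_0\) and \(w_1\) in \(\mathcal V_{\mathbb Q}\). Pointwise convergence of finite concave functions implies convergence of their gradients almost everywhere ([16, Theorem 24.5]). Dominated convergence gives \(G(w_0)\le G(w_1)\).

Next, let \(y,e\in\mathbb R^m\) with \(e\ne0\). The distribution function of \(e^\top\xi\) is absolutely continuous, so it has a derivative \(r\in(0,\infty)\) at some point \(\alpha\). With \(\eta=e^\top\xi-\alpha\) and \(\delta>0\), consider
\[
w_0=y^\top\xi-\max\{|\eta|,\delta\}\ \le\ w_1=y^\top\xi-|\eta|.
\]
These functions agree outside the strip \(|\eta|<\delta\) and differ by at most \(\delta\) on it. On the strip, \(\nabla w_0=y\), while \(\nabla w_1\) equals \(y+e\) on one half and \(y-e\) on the other. Each half has measure \(r\delta+o(\delta)\). Hence
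\[
0\le G(w_1)-G(w_0)=r\delta\big(q(y+e)+q(y-e)-2q(y)\big)+o(\delta).
\]
So \(q\) is midpoint convex and, being continuous, convex.

Finally, let \(q\) be differentiable at \(y\) with gradient \(a\), and let \(0\le\varphi\in C_c^\infty\). For large \(N\), both \(w=-N\sqrt{1+\|\xi\|^2}\) and \(w+\varphi\) belong to \(\mathcal V\). Their gradients are bounded, so
\[
0\le\lim_{\delta\downarrow0}\frac{G\big(y^\top\xi+\delta(w+\varphi)\big)-G(y^\top\xi+\delta w)}{\delta}=\int(a^\top\nabla\varphi+t\varphi)\,d\mu.
\]
The vectors \(a\) satisfying this inequality form a closed convex set, which therefore contains \(K\). Thus \(t\) is a weight. ∎

*Proof of Theorem 5.* Adding a constant to \(q\) only shifts \(Q_\lambda\), so assume \(q(0)=0\).

*Step 1: a higher cost for the follower can benefit the leader.* There are \(w_0\le w_1\) in \(\mathcal V_{\mathbb Q}\) and rational numbers \(M\) and \(\theta\in(0,1)\) such that
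\[
\Gamma_0>\Gamma_1,\qquad\text{where }\Gamma_i:=\rho[z_\theta Y_i]+\lambda\theta J(w_i)\text{ and }Y_i:=M+q(\nabla w_i(\xi)).\tag{10}
\]
Here \(z_\theta\) is independent of \(\xi\). In both cases below, \(M\) is chosen after \(w_0,w_1\), so large that the bounded variables \(Y_0,Y_1\) are nonnegative.

Suppose \(\ell<\infty\) and set \(t=\lambda/\ell\). By assumption, \(q\) is not convex or \(t<\beta\). Lemma 3 provides \(w_0\le w_1\) in \(\mathcal V_{\mathbb Q}\) with \(G(w_0)>G(w_1)\). By Lemma 1(b) and (4),
\[
\frac{\rho[z_\theta]}\theta\,\mathbb EY_i\le\frac{\rho[z_\theta Y_i]}\theta\le\ell\,\mathbb EY_i.
\]
Hence \(\Gamma_i/\theta\to\ell(M+G(w_i))\) as \(\theta\downarrow0\), and (10) holds for small \(\theta\).

Suppose \(\ell=\infty\). Choose rational \(y_0,y_1\) with \(q(y_0)>q(y_1)\), and set
\[
w_1=y_1^\top\xi,\qquad w_0=\min\{y_1^\top\xi,\ y_0^\top\xi-\alpha\}.
\]
For large rational \(\alpha\), the second term is strictly smaller with positive probability. Then \(I(w_0)>I(w_1)\). Since \(Y_1\) is constant, Lemma 1(b) gives
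\[
\frac{\Gamma_0-\Gamma_1}\theta\ge\frac{\rho[z_\theta]}\theta\big(I(w_0)-I(w_1)\big)-\lambda\big(J(w_1)-J(w_0)\big).
\]
The right-hand side tends to \(\infty\) as \(\theta\downarrow0\), so (10) holds again.

*Step 2: encoding satisfiability.* Take a 3-SAT formula in \(n\) variables with three literals per clause. Represent the literals by \(x_i\) and \(1-x_i\). Let \(X\) be the set of all \(x\in[0,1]^n\) for which the literals of each clause sum to at least \(1\). Then \([1/3,2/3]^n\subseteq X\). Define
\[
H(x)=\max\Big\{0,\ 1-3\sum_{i=1}^n\min\{x_i,1-x_i\}\Big\}\in[0,1].
\]
A satisfying assignment lies in \(X\) and has \(H=1\).

Conversely, let \(x\in X\) and \(H(x)>0\). Then every literal is smaller than \(1/3\) or larger than \(2/3\). Each clause contains a literal of value at least \(1/3\), so rounding \(x\) satisfies the formula. Thus \(H\equiv0\) on \(X\) if the formula is unsatisfiable.

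*Step 3: the follower.* Write \(w_i(\xi)=\min_{j\in P_i}\{\alpha_j+b_j^\top\xi\}\) with disjoint finite index sets \(P_0,P_1\). Let \(z=z_\theta\) and \(c(x,z)=Mz\). The lower level problem is
\[
\begin{aligned}
\min_{y,t,r}\quad&\xi^\top y+\sum_j\alpha_jt_j\\
\text{s.t.}\quad&y=\sum_jt_jb_j,\qquad t\ge0,\qquad\sum_jt_j=z,\\
&\sum_{j\in P_1}t_j+3\sum_{i=1}^nr_i\ge z,\qquad0\le r_i\le x_i,\qquad r_i\le1-x_i.
\end{aligned}
\]
This is a linear instance of polynomial size, because the objects of Step 1 do not depend on the formula.

For \(z=0\), one has \(y=0\) and \(v=f=0\). For \(z=1\), the mass \(\tau=\sum_{j\in P_1}t_j\) ranges over \([H(x),1]\). The least cost for given \(\tau\) is \((1-\tau)w_0+\tau w_1\). Since \(w_0\le w_1\),
\[
v(x,1,\cdot)=(1-H(x))\,w_0+H(x)\,w_1.
\]
Therefore \(Q_\lambda(x)=\Gamma_0\) if \(H(x)=0\), and \(Q_\lambda(x)=\Gamma_1\) if \(H(x)=1\).

The optimal value is \(\Gamma_0\) for unsatisfiable formulas and at most \(\Gamma_1\) for satisfiable ones. With \(\varepsilon=(\Gamma_0-\Gamma_1)/3\), comparing an \(\varepsilon\)-approximation with a fixed rational number decides satisfiability.

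Finally, for \(n=1\) and no clauses, \(Q_\lambda(1/2)=\Gamma_0>\Gamma_1=Q_\lambda(0)=Q_\lambda(1)\). So \(Q_\lambda\) is not convex. ∎

## 7. Implications

Theorems 3(b) and 5 combine to the following classification.

**Corollary 1 (dichotomy).** *Assume (B1) and (B3), let \(\rho\) be coherent, \(q\) nonconstant and \(\lambda\ge0\). The following are equivalent:*

1. *\(q\) is convex and \(\lambda\ge\lambda^*\).*
2. *\(Q_\lambda\) is convex for every instance satisfying (B2) and (C).*
3. *\(Q_\lambda\) is convex for every linear instance.*

*If these conditions fail, the optimal value of linear instances is NP-hard to approximate within some additive constant.*

In the convex case, global optimization needs only sampled lower level solutions. The method below is the one-point gradient scheme of [10].

**Corollary 2.** *Let the assumptions of Theorem 3(b) be fulfilled. Suppose that \(X\) is closed and lies between two given concentric balls of radii \(0<r\le R\). Suppose also that \(|f|\le M\) almost surely and \(\mathbb E[v_x^2]\le M^2\) for every \(x\in X\). Then, for every \(\varepsilon>0\), a randomized algorithm returns \(\hat x\in X\) with*
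\[
\mathbb E\,Q_\lambda(\hat x)\le\inf_XQ_\lambda+\varepsilon.
\]
*The numbers of samples, lower level solves, projections onto \(X\), and evaluations of \(c\), \(q\) and of \(\rho\) at empirical distributions are polynomial in \(n\), \(R/r\) and \((\ell+\lambda)M/\varepsilon\).*

*Proof.* After translation and scaling, assume that the balls are centered at \(0\), \(r=1\), \(\rho[0]=0\), \((\ell+\lambda)M=1\) and \(\varepsilon\le1\). Then \(|Q_\lambda|\le1\).

Let \(\hat Q(x)\) be (3) evaluated at the empirical distribution of \(N\) fresh samples. Then \(\mathbb E[\hat Q(x)^2]\le1\). Let \(F\) and \(F_N\) be the true and empirical distribution functions of \(f\). The sample mean of \(v\) is unbiased, so coupling by quantiles gives
\[
|\mathbb E\hat Q(x)-Q_\lambda(x)|\le\ell\,\mathbb E\int_{-M}^M|F_N-F|\le\frac{\ell M}{\sqrt N}\le\frac1{\sqrt N}.
\]

Set \(\tau=\varepsilon/16\), \(\delta=\tau^2\) and \(X'=(1-2\tau)X\). Convexity and \(|Q_\lambda|\le1\) imply that \(\inf_{X'}Q_\lambda\le\inf_XQ_\lambda+4\tau\), and that \(Q_\lambda\) is \(2/\tau\)-Lipschitz on \((1-\tau)X\). The average \(\bar Q(x)\) of \(Q_\lambda\) over the \(\delta\)-ball around \(x\) is thus convex and within \(2\tau\) of \(Q_\lambda\) on \(X'\).

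By the divergence theorem, \(\nabla\bar Q(x)=(n/\delta)\,\mathbb E[Q_\lambda(x+\delta e)e]\), where \(e\) is uniform on the unit sphere. The estimator \((n/\delta)\hat Q(x+\delta e)e\) has second moment at most \(n^2/\delta^2\) and bias at most \(n/(\delta\sqrt N)\).

Run \(N\) projected stochastic gradient steps on \(X'\), starting at \(0\), with step size \(R\delta/(n\sqrt N)\). Telescoping the squared distances to a minimizer shows that the average iterate \(\hat x\) satisfies
\[
\mathbb E\bar Q(\hat x)-\min_{X'}\bar Q\le\frac{Rn}{\delta\sqrt N}+2R\cdot\frac n{\delta\sqrt N}.
\]
The total error is at most \(8\tau+3Rn/(\delta\sqrt N)\). This is at most \(\varepsilon\) for \(N\ge(6Rn/(\delta\varepsilon))^2\). ∎

The instances in Theorem 5 have \(R/r\le3\sqrt n\) and admit a constant bound \(M\). Their hardness is therefore not caused by scaling.

The last corollary returns to stability. Let \(g(x,z,y)=g_0(x,z,y)\) for \(y\) in a set \(Y(x,z)\), and \(g=\infty\) elsewhere. Assume that

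- **(S1)** the sets \(Y(x,z)\) are nonempty, compact, contained in a fixed ball \(\mathbb B\), and Lipschitz in \((x,z)\) for the Hausdorff distance, and
- **(S2)** \(c\) is Lipschitz on \(X\times Z\) and \(g_0\) is Lipschitz on \(X\times Z\times\mathbb B\).

**Corollary 3.** *Assume (B1), (B3), (L1), (S1) and (S2), let \(q\) be convex and suppose that a weight exists. Then the estimate of Theorem 2 holds for every \(\lambda\ge0\). If \(X\) is compact, then*
\[
\Big|\min_XQ_\lambda(\cdot,\nu)-\min_XQ_\lambda(\cdot,\nu')\Big|\le L_Q\,d_p(\nu,\nu'),
\]
*and every optimal decision for \(\nu'\) is \(2L_Qd_p(\nu,\nu')\)-optimal for \(\nu\).*

*Proof.* Let \(L_Y\) and \(L_g\) be the Lipschitz constants of \(Y\) and \(g_0\) for the sum of the norms. Moving a lower level solution for \((x,z)\) to a nearest point of \(Y(x',z')\) proves (L2) with \(L_0=L_g(1+L_Y)\) and \(L_1=L_Y\). Together with (S1), this also gives (B2). The claims follow from Theorem 2. ∎

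By Hoffman's bound [13], nonempty polyhedra \(\{y\mid Ay\le h\}\) depend Lipschitz continuously on \(h\). Corollary 3 therefore applies to the quadratic model of [7] with added noise,
\[
\min_y\{y^\top Dy+(j(x,z)+\xi)^\top y\mid Ay\le h(x,z)\},
\]
provided that \(c,j,h\) are Lipschitz, \(j\) is bounded, and the feasible sets are nonempty and uniformly bounded. The matrix \(D\) may be indefinite, both the cost and the right-hand side may vary, and no uniqueness assumption is needed. The corollary also covers integer followers with a fixed finite feasible set.
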